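# A Short Solution to the Grain of Truth Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leike, Taylor, and Fallenstein constructed a class of limit computable policies that includes every computable policy and its own Bayes-optimal policies. They concluded that agents from this class can learn to play ε-Nash equilibria in any unknown computable multi-agent environment. We give a short, self-contained proof. Brouwer's theorem and compactness produce a limit computable reflective oracle, one rejection sampling lemma puts mixtures and opponents into the class, and one supermartingale shows that Thompson sampling learns. The last step was previously a citation. We show that the cited theorem is false as stated, and that resampling more often both repairs it and shortens its proof.

## 1 Introduction

Suppose that several Bayesian agents share an environment, and each is uncertain about how the others behave. In a known repeated game they approach equilibrium if every prior gives positive weight to the policies actually played [KL93]. Those policies are themselves derived from the priors, so the requirement is circular. The *grain of truth problem* asks for a large class of policies in which it can be met.

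Leike, Taylor, and Fallenstein [LTF16] answer this with the policies that are computable from a *reflective oracle* [FTC15]. We prove their result in the following form, which combines their Theorem 6, Corollary 24, Theorem 28, and Corollary 29. Here $\mathcal M^O$ and $\Pi^O$ denote the environments and the policies computable with an oracle $O$. They include all computable ones.

**Theorem 1 (Grain of Truth and Convergence to Equilibrium).**

(a) *There is a limit computable reflective oracle $O$. For this oracle, all members of $\mathcal M^O$ and $\Pi^O$ are limit computable.*

*Moreover, the following hold for every reflective oracle $O$.*

(b) *For every lower semicomputable prior on $\mathcal M^O$, the Bayesian mixture lies in $\mathcal M^O$ and has an optimal policy in $\Pi^O$. When policies from $\Pi^O$ interact in an $O$-computable multi-agent environment, each agent's subjective environment lies in $\mathcal M^O$.*

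(c) *The class $\Pi^O$ contains a Thompson sampling policy that is asymptotically optimal in mean in $\mathcal M^O$. Suppose all agents use policies from $\Pi^O$ that are asymptotically optimal in this sense. Then in every $O$-computable multi-agent environment, for every agent and every $\varepsilon>0$, the probability that the agent plays an $\varepsilon$-best response at time $t$ tends to $1$.*

The existing proof has three layers. First, reflective oracles are obtained from an infinite-dimensional Kakutani theorem [FTC15], and a theory of partial oracles, with four definitions and five lemmas, makes one of them limit computable [LTF16]. Second, mixtures, subjective environments, and Thompson sampling are each shown to be computable with the oracle [LTF16, Lei16]. Third, asymptotic optimality is imported from [LLOH16], where the argument uses merging in total variation and a random finite set of surviving hypotheses. The most complete treatment we know, by Wyeth et al. [WHLT25], keeps these three layers.

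We shorten each of them. In Section 2, a single sequence of finite-dimensional maps gives both the existence of the oracle and its approximation. In Section 3, the three computability claims become instances of one lemma. In Section 4, we prove asymptotic optimality from scratch by following one number, the posterior weight of the true environment.

Our Thompson sampler draws a new hypothesis whenever the remaining discount mass has roughly halved. The sampler of [LLOH16] waits until only a vanishing fraction remains. Example 12 shows that their theorem fails for that schedule, so the third layer needed a new proof in any case.

## 2 Reflective Oracles

### 2.1 Preliminaries

We write $z^+:=\max\{z,0\}$. A real function $f$ is *limit computable* iff $f(x)=\lim_s\phi(x,s)$ for a computable rational-valued $\phi$. It is *lower semicomputable* iff $\phi$ can be taken nondecreasing in $s$.

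Besides the compactness of $[0,1]^{\mathbb N}$, we use these classical facts.

- *Brouwer's theorem:* every continuous map from $[0,1]^k$ to itself has a fixed point.
- *The limit lemma* [Sho59]: a bit sequence computable from the halting problem is the pointwise limit of a computable sequence of bit sequences.
- *Doob's theorem:* a nonnegative supermartingale converges almost surely to a finite limit.
- *Kleene's recursion theorem:* a program may refer to its own code. Only Remark 7 needs this.

### 2.2 Definition

A *machine* is a Turing machine that can flip fair coins and call an oracle. A *query* $q=(T,x,p)$ consists of a machine, an input, and a rational number. We fix a computable enumeration of the queries.

An *oracle* is a point $O$ of the cube $[0,1]^{\text{queries}}$. Each call on $q$ independently returns $1$ with probability $O(q)$, and $0$ otherwise. Let $\lambda_T^O(y\mid x)$ be the probability that $T$, run with $O$ on input $x$, outputs $y$.

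**Definition 2 (Reflective Oracle [FTC15, LTF16]).** An oracle $O$ is *reflective* iff every query $q=(T,x,p)$ satisfies
$$
\lambda_T^O(1\mid x)>p\;\Rightarrow\;O(q)=1,
\qquad
\lambda_T^O(0\mid x)>1-p\;\Rightarrow\;O(q)=0. \tag{1}
$$

Given a finite output set $Y$, we call $T$ *total at $x$* iff on input $x$ it almost surely outputs an element of $Y$. A map from inputs to distributions on $Y$ is *$O$-computable* iff it equals $\lambda_T^O$ for a machine $T$ that is total at every input. Computable maps are $O$-computable: generate the digits of a uniform number in $[0,1]$ and compare it with the cumulative probabilities.

### 2.3 A Limit Computable Reflective Oracle

**Theorem 3 (Existence and Approximation).** *There is a reflective oracle $O$ such that $O$ and all $O$-computable maps are limit computable.*

*Proof.* Let $\lambda_{T,k}^O(y\mid x)$ be the probability of output $y$ within $k$ steps. It increases to $\lambda_T^O(y\mid x)$. It is a rational polynomial in finitely many coordinates of $O$, and we can compute this polynomial by listing all runs of length $k$.

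Let $C_k$ be the set of oracles that satisfy (1) for the first $k$ queries, with $\lambda_{T,k}^O$ in place of $\lambda_T^O$. These sets decrease. Because the inequalities in (1) are strict, their intersection $C$ is the set of reflective oracles.

*Existence.* Let $\Phi_k$ be the continuous map on the cube that replaces $O(q)$, for each of the first $k$ queries $q=(T,x,p)$, by
$$
O(q)+\big(\lambda_{T,k}^O(1\mid x)-p\big)^+-\big(\lambda_{T,k}^O(0\mid x)-(1-p)\big)^+,
$$
clipped to $[0,1]$. At most one of the two brackets is positive, so $C_k$ is exactly the set of fixed points of $\Phi_k$. Hence $C_k$ is closed. It is nonempty by Brouwer's theorem, applied with all later coordinates held at $0$. By compactness, $C\neq\emptyset$.

*Approximation.* A *box* restricts finitely many coordinates to closed rational intervals. By compactness, a box $B$ misses $C$ iff it misses some $C_k$, that is, iff
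$$
\min_{O\in B}\|\Phi_k(O)-O\|_1>0\quad\text{for some }k.
$$
Each minimum is computable by grid search, since the function has finitely many variables and a computable Lipschitz bound. So the halting problem decides whether a box meets $C$.

Start from the whole cube and repeatedly halve it, always keeping a half that meets $C$. Visit the coordinates in a computable order in which each occurs infinitely often. The boxes shrink to a point $O\in C$. By the limit lemma, there are computable guesses that converge to our sequence of choices. Let $O_s$ be the lowest corner of the box given by the first $s$ choices, as guessed at stage $s$. Then $O_s\to O$ in every coordinate.

Finally, let $T$ be total at $x$. For every $k$ and $y$, continuity gives $\liminf_s\lambda_{T,s}^{O_s}(y\mid x)\geq\lambda_{T,k}^O(y\mid x)$. So the lower limit is at least $\lambda_T^O(y\mid x)$. These bounds sum to $1$ over $y\in Y$, while the approximations sum to at most $1$. Therefore $\lambda_{T,s}^{O_s}(y\mid x)\to\lambda_T^O(y\mid x)$. ∎

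This proves Theorem 1(a). For the rest of the paper, $O$ is an arbitrary reflective oracle.

### 2.4 Evaluation and Completion

The next lemma is the binary search of [FST15, LTF16], arranged for any finite output set.

**Lemma 4 (Evaluation and Completion).** *Let $Y=\{0,\dots,m\}$.*

(a) *If $T$ is total at $x$, a machine given $T$ and $x$ can compute $\lambda_T^O(\cdot\mid x)$ to any requested precision, with error probability zero.*

(b) *From $T$ we can compute a machine $\overline T$ that is total everywhere and has the same output distribution as $T$ wherever $T$ is total. If $Y=\{0,1\}$, then $\lambda_{\overline T}^O(y\mid x)\geq\lambda_T^O(y\mid x)$ for all $x$ and all $y\in Y$.*

*Proof.* For $y<m$, let $T_y$ run $T$ and output $1$ if the result is at most $y$, and $0$ if it is larger. Bisect $[0,1]$ by querying $(T_y,x,p)$ at the midpoint $p$ and keeping the upper half iff the answer is $1$. By (1), lower endpoints never exceed $1-\lambda_{T_y}^O(0\mid x)$, and upper endpoints never fall below $\lambda_{T_y}^O(1\mid x)$. So the possibly random limit $p_y$ satisfies
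$$
\lambda_{T_y}^O(1\mid x)\leq p_y\leq1-\lambda_{T_y}^O(0\mid x). \tag{2}
$$
If $T$ is total at $x$, both bounds equal the probability that its output is at most $y$. This proves (a).

Let $\overline T$ draw an independent uniform $U\in[0,1]$ and output the least $y<m$ with $U<p_y$, or $m$ if there is none. Almost surely $U\neq p_y$ for all $y$, so finitely many digits decide the comparisons. Both claims about the output distribution follow from (2). ∎

## 3 A Grain of Truth

### 3.1 Notation

We work in the setting of [LTF16]. At time $t$ the agent takes an action $a_t$ from a finite set $\mathcal A$ and receives a percept $e_t$ from a finite set $\mathcal E$. The percept determines a computable reward $r_t\in[0,1]$. The discounts $\gamma_t\geq0$ and their tails $\Gamma_t:=\sum_{s\geq t}\gamma_s<\infty$ are computable. The history before time $t$ is $h_{<t}:=a_1e_1\dots a_{t-1}e_{t-1}$.

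A *policy* specifies distributions $\pi(a\mid h)$, and an *environment* specifies distributions $\nu(e\mid ha)$. The $O$-computable ones form the classes $\Pi^O$ and $\mathcal M^O$. We write $\pi(h)$ and $\nu(h)$ for the products of the action probabilities and of the percept probabilities along $h$. Thus $h$ occurs with probability $\pi(h)\nu(h)$. The *values* are
$$
V_\nu^\pi(h_{<t}):=\frac1{\Gamma_t}\,\mathbb E_\nu^\pi\Big[\sum_{s\geq t}\gamma_sr_s\;\Big|\;h_{<t}\Big],
\qquad V_\nu^*:=\sup_\pi V_\nu^\pi,
$$
where $\pi$ and $\nu$ are run onward from $h_{<t}$. Values lie in $[0,1]$, and they are set to $0$ if $\Gamma_t=0$. A policy is *$\nu$-optimal* iff it attains $V_\nu^*$ after every history.

Completing all machines by Lemma 4(b) gives a list $\nu_1,\nu_2,\dots$ of $\mathcal M^O$ that a single machine can sample, given the index. Any other list with this property would do. A *prior* is a sequence of weights $w_j\geq0$ with sum $1$. Its *mixture* and *posterior* are
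$$
\xi(h):=\sum_jw_j\nu_j(h),\qquad w(j\mid h):=\frac{w_j\nu_j(h)}{\xi(h)}.
$$
When an environment is specified by its products, as $\xi$ is here, its behavior after histories of product zero is left free. This choice does not affect values at the other histories.

### 3.2 Programs with Memory

A machine for a member of $\mathcal M^O$ starts afresh in each step. It is easier to write an *interactive program*, which has access to $O$ and keeps a private memory between steps. We require that it almost surely responds in every step, whatever it is fed. The next lemma is an effective form of Kuhn's theorem on behavior strategies [Kuh53].

**Lemma 5 (Memory Can Be Removed).** *For every interactive program that answers actions with percepts, there is a $\nu\in\mathcal M^O$ such that $\nu(h)$ is the probability that the program, fed the actions of $h$, returns the percepts of $h$. The same holds for $\Pi^O$ and programs that choose actions.*

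*Proof.* On input $ha$, feed the actions of $h$ to fresh copies of the program until one copy returns the percepts of $h$. Then feed $a$ to that copy and output its response. If $h$ has positive probability, this machine is total at $ha$ and samples the correct conditional distribution. Complete it by Lemma 4(b). The chain rule gives the claim. For policies, exchange the roles of actions and percepts. ∎

**Corollary 6 (Mixtures).** *For every lower semicomputable prior, $\xi\in\mathcal M^O$.*

*Proof.* The identity $w_j=1-\sum_{i\neq j}w_i$ shows that $w$ is computable. Apply Lemma 5 to the program that draws $j\sim w$ once and then runs $\nu_j$. ∎

**Remark 7 (Weights with Sum Below One).** The paper [LTF16] also admits lower semicomputable weights with $\sum_jw_j<1$, such as the Solomonoff prior. The agent then uses a completed mixture $\overline\xi\in\mathcal M^O$ with $\overline\xi(h)\geq\xi(h)$ for all $h$. Their construction follows from Lemma 4.

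Write percepts in a complete binary prefix code, and extend the notation $\xi(x)$ to histories $x$ that stop inside a percept. By Lemma 4(a), a machine can approximate $\xi(x)$ from below. For any machine $T$, let $\rho_T\in\mathcal M^O$ draw each percept bit with $\overline T$. Lemma 4(a) evaluates $\rho_T(x)$.

By the recursion theorem, there is a machine $T$ that on input $x$ draws a uniform $U$, outputs $0$ on verifying $U<\xi(x0)/\rho_T(x)$, and outputs $1$ on verifying $1-U<\xi(x1)/\rho_T(x)$. If $\rho_T(x)\geq\xi(x)>0$, these events are disjoint, so Lemma 4(b) gives $\rho_T(xb)\geq\xi(xb)$ for both bits $b$. If $\xi(x)=0$, the same inequality is trivial. By induction, $\overline\xi:=\rho_T$ works.

### 3.3 Optimal Policies

As in [FTC15, LTF16], we let the oracle compare actions.

**Lemma 8 (Optimal Policies).** *Every $\nu_j$ has an optimal policy $\pi_j^*\in\Pi^O$, and one machine samples $\pi_j^*$ given $j$.*

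*Proof.* Let $Q(a)$ be the optimal expectation of $\sum_{s\geq t}\gamma_sr_s$ in $\nu_j$ after $h_{<t}a$. Dropping the rewards from time $m$ on changes $Q(a)$ by at most $\Gamma_m$, and leaves a finite expression in sums, products, and maxima. So Lemma 4(a) lets us compute $Q(a)$ to any precision.

On input $(j,h_{<t},a,b)$, let the machine $D$ refine these estimates until it finds $Q(a)>Q(b)$ or $Q(a)<Q(b)$, and output $1$ or $0$ accordingly. On a tie it runs forever. Query the oracle about $D$ with threshold $1/2$, and keep $a$ if the answer is $1$ and $b$ otherwise. By (1), the action kept is at least as good as the other.

After $|\mathcal A|-1$ comparisons we hold a maximizer of $Q$. Always playing a maximizer is optimal: iterating the Bellman equation up to time $m$ bounds the loss by $\Gamma_m$, which tends to $0$. ∎

In particular, $\xi$ and $\overline\xi$ have optimal policies in $\Pi^O$. This proves the first claim of Theorem 1(b).

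## 4 Multi-Agent Environments

### 4.1 Setup

A *multi-agent environment* $\sigma$ maps a joint history and the current actions of $n$ agents to a distribution on $\mathcal E^n$. Agent $i$ follows a policy $\pi_i$ that sees only its own part $h^i$ of the joint history $h$. Its *subjective environment* is given by
$$
\sigma_i(g):=\sum_{h:\,h^i=g}\sigma(h)\prod_{l\neq i}\pi_l(h^l).
$$
So agent $i$'s history is distributed as if $\pi_i$ acted alone in $\sigma_i$. The agent plays an *$\varepsilon$-best response* at time $t$ iff
$$
V_{\sigma_i}^*(h^i_{<t})-V_{\sigma_i}^{\pi_i}(h^i_{<t})<\varepsilon .
$$
When all agents do so, they are in an *$\varepsilon$-Nash equilibrium*.

Suppose $\sigma$ and the policies are $O$-computable. Lemma 5, applied to the program that simulates $\sigma$ and all agents other than $i$, shows that $\sigma_i\in\mathcal M^O$. This completes the proof of Theorem 1(b). Priors over the opponents' policies are handled in the same way, by letting the program draw the opponents first.

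### 4.2 Thompson Sampling

A policy $\pi$ is *asymptotically optimal in mean* in a class iff every $\nu$ in the class satisfies
$$
\mathbb E_\nu^\pi\big[V_\nu^*(h_{<t})-V_\nu^\pi(h_{<t})\big]\to0 .
$$
If some $\Gamma_t$ is zero, every policy has this property. We therefore assume $\Gamma_t>0$ for all $t$.

This subsection does not involve computability. Let $\nu_j$ be any countable family of environments, with optimal policies $\pi_j^*$ and a prior with all $w_j>0$. Divide time into *episodes* starting at $1=t_1<t_2<\cdots$, such that
$$
\beta_k:=\Gamma_{t_{k+1}}/\Gamma_{t_k}\leq\tfrac12, \tag{3}
$$
$$
\Gamma_t/\Gamma_{t_k}\geq\tfrac14\quad\text{for }t_k\leq t<t_{k+1}. \tag{4}
$$
Write $x_k:=h_{<t_k}$. The *Thompson sampling policy* $\pi$ draws $J_k\sim w(\cdot\mid x_k)$ and follows $\pi_{J_k}^*$ during episode $k$.

**Theorem 9 (Thompson Sampling Learns).** *The policy $\pi$ is asymptotically optimal in mean in $\{\nu_1,\nu_2,\dots\}$.*

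We abbreviate $V_j:=V_{\nu_j}$ and $\mathbb E_j:=\mathbb E_{\nu_j}^\pi$. The proof rests on one lemma: the mixture stops underrating the policy that is in fact optimal.

**Lemma 10 (The Optimal Policy Is Not Underrated).** *Fix $j$ and let $d_k:=V_j^*(x_k)-V_\xi^{\pi_j^*}(x_k)$. Then $\mathbb E_j[d_k^+]\to0$.*

*Proof.* Let $\pi$ act in $\nu_j$, and set
$$
L_k:=\frac1{w(j\mid x_k)}=\frac{\xi(x_k)\,\pi(x_k)}{w_j\,\nu_j(x_k)\,\pi(x_k)}\geq1 .
$$
This is a constant times a likelihood ratio, and hence a supermartingale. It converges almost surely to a finite limit, so $\eta_k:=(1-L_{k+1}/L_k)^+\to0$ almost surely.

Let $\mathbb E_k^*$ denote the expectation over $x_{k+1}$ when $\pi_j^*$ is run in $\nu_j$ from $x_k$. The agent does exactly this with probability at least $1/L_k$. So every nonnegative function $X_k$ of $x_{k+1}$ satisfies
$$
\mathbb E_k^*[X_k]\leq L_k\,\mathbb E_j[X_k\mid x_k].
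$$
If the $X_k$ are uniformly bounded and tend to $0$ in probability, the conditional expectation on the right tends to $0$ in mean. Since $L_k$ converges, such a sequence also satisfies
$$
\mathbb E_k^*[X_k]\to0\text{ in probability}. \tag{5}
$$

Let $R_k$ be the discounted reward of episode $k$, divided by $\Gamma_{t_k}$. Then
$$
V_j^*(x_k)=\mathbb E_k^*\big[R_k+\beta_kV_j^*(x_{k+1})\big],
$$
$$
V_\xi^{\pi_j^*}(x_k)\geq\mathbb E_k^*\Big[\frac{L_{k+1}}{L_k}\Big(R_k+\beta_kV_\xi^{\pi_j^*}(x_{k+1})\Big)\Big].
$$
The second line changes measure from $\xi$ to $\nu_j$ and drops the continuations that are impossible in $\nu_j$. Its inner bracket lies in $[0,1]$, so subtraction gives $d_k\leq\mathbb E_k^*[\eta_k+\beta_kd_{k+1}]$. By (3), for every $c\geq0$,
$$
(d_k-c/2)^+\leq\mathbb E_k^*\big[\eta_k+(d_{k+1}-c)^+\big].
$$
By (5), if $(d_k-c)^+\to0$ in probability, then the same holds with $c/2$ in place of $c$. It holds trivially for $c=1$, and hence for every $c=2^{-m}$. Thus $d_k^+\to0$ in probability, and by boundedness also in mean. ∎

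*Proof of Theorem 9.* Draw the index $\theta$ of the true environment from $w$, and let
$$
G_t:=\mathbb E\big[V_\theta^*(h_{<t})-V_\theta^\pi(h_{<t})\big]\in[0,1].
$$
The expected gap in $\nu_j$ is at most $G_t/w_j$, so it suffices to show $G_t\to0$. For $t\geq t_k$,
$$
\Gamma_{t_k}G_{t_k}-\Gamma_tG_t
=\mathbb E\Big[\Gamma_{t_k}V_\theta^*(x_k)-\sum_{s=t_k}^{t-1}\gamma_sr_s-\Gamma_tV_\theta^*(h_{<t})\Big]. \tag{6}
$$
The right side is nonnegative, because following $\pi$ until time $t$ and acting optimally afterwards cannot beat acting optimally throughout. So (4) gives $G_t\leq4G_{t_k}$ during episode $k$. It remains to show $G_{t_k}\to0$.

Take $t=t_{k+1}$ in (6), and bound $V_\theta^*(x_{k+1})$ from below by the value of $\pi_{J_k}^*$. The agent follows this policy during the episode, so
$$
G_{t_k}-\beta_kG_{t_{k+1}}\leq\mathbb E\Big[V_\theta^*(x_k)-V_\theta^{\pi_{J_k}^*}(x_k)\Big]. \tag{7}
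$$
Given $x_k$, the indices $\theta$ and $J_k$ are independent draws from the posterior. Exchanging them and then averaging over $J_k$ gives
$$
\mathbb E\Big[V_\theta^{\pi_{J_k}^*}(x_k)\Big]
=\mathbb E\Big[V_{J_k}^{\pi_\theta^*}(x_k)\Big]
=\mathbb E\Big[V_\xi^{\pi_\theta^*}(x_k)\Big].
$$
Hence the right side of (7) is at most
$$
\sum_jw_j\,\mathbb E_j\Big[\big(V_j^*(x_k)-V_\xi^{\pi_j^*}(x_k)\big)^+\Big],
$$
which tends to $0$ by Lemma 10 and dominated convergence. Now (3) yields $\limsup_kG_{t_k}\leq\frac12\limsup_kG_{t_k}$, so $G_{t_k}\to0$. ∎

### 4.3 Convergence to Equilibrium

*Proof of Theorem 1(c).* Take any computable prior on $\mathcal M^O$ with positive weights, such as $w_j=2^{-j}$, and the policies $\pi_j^*$ of Lemma 8. To compute a schedule, estimate $\Gamma_t/\Gamma_{t_k}$ to within $1/8$ for $t=t_k+1,t_k+2,\dots$. Let $t_{k+1}$ be the first $t$ whose estimate is at most $3/8$. This ensures (3) and (4).

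To sample the posterior, draw $j\sim w$ and feed the actions of $x_k$ to $\nu_j$. Repeat until the percepts of $x_k$ come back. This ends almost surely, because the environment with uniformly random percepts has positive weight. So Thompson sampling is an interactive program, and its policy lies in $\Pi^O$ by Lemma 5. By Theorem 9, it is asymptotically optimal in mean in $\mathcal M^O$.

Now let $\pi_1,\dots,\pi_n\in\Pi^O$ be any policies with this property, and let $\sigma$ be $O$-computable. By part (b), $\sigma_i\in\mathcal M^O$. By Markov's inequality, the probability that agent $i$ fails to play an $\varepsilon$-best response at time $t$ is at most
$$
\frac1\varepsilon\,\mathbb E_{\sigma_i}^{\pi_i}\big[V_{\sigma_i}^*(h^i_{<t})-V_{\sigma_i}^{\pi_i}(h^i_{<t})\big],
$$
which tends to $0$. ∎

Choosing the oracle of Theorem 3 gives the main result of [LTF16].

**Corollary 11 (Limit Computable Learners).** *There are limit computable policies $\pi_1,\dots,\pi_n$ that, in every computable multi-agent environment and for every $\varepsilon>0$, are in an $\varepsilon$-Nash equilibrium at time $t$ with probability tending to $1$.*

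### 4.4 The Resampling Schedule

This subsection explains condition (4) and is not part of the proof. In [LLOH16], an episode that starts at time $t$ lasts until at most a fraction $\varepsilon_t$ of $\Gamma_t$ remains, where $\varepsilon_t\to0$. Their Theorem 4 asserts asymptotic optimality in mean in every countable class. Two environments suffice to refute it.

**Example 12 (Long Episodes Can Prevent Convergence).** Let $\gamma_t=2^{-t}$, so that the episode lengths of [LLOH16] tend to infinity. For $m\geq1$, select distinct episodes with first step $s_m$ and last step $s_m+\ell_m$, where $\ell_m\geq m+2$. Let $\mathcal A=\{1,2\}$, and give weight $1/2$ to each of two environments $\nu_1,\nu_2$. Percepts consist of rewards only. All rewards in $\nu_j$ are $0$, except for the following.

- At time $s_m$, action $j$ pays $1$ with probability $2^{-\ell_m}$.
- At time $s_m+\ell_m$, action $1$ pays $1/2$, and action $2$ pays $1$ if $a_{s_m}\neq j$.

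In units of $\gamma_{s_m+\ell_m}$, opening the episode with action $j$ is worth $3/2$, and opening with the other action is worth $1$. So every $\nu_j$-optimal policy opens with $j$ and closes with $1$. Thompson sampling therefore never closes a selected episode with action $2$.

Let $\nu_1$ be the true environment. Since $\sum_m2^{-\ell_m}\leq1/4$, with probability at least $3/4$ no opening action has paid before time $s_m$. Such a history has likelihood at least $3/4$ under $\nu_2$, so the posterior of $\nu_2$ is at least $3/7$. Hence, with probability greater than $1/4$, the agent samples $\nu_2$ and opens with action $2$.

At time $t=s_m+\ell_m$ it then collects $1/2$ where $1$ was available. Its value gap is at least $\gamma_t/(2\Gamma_t)=1/4$. So the expected gap exceeds $1/16$ infinitely often. ∎

The argument in [LLOH16] uses the posterior at the start of an episode to bound from below the probability of following a given optimal policy, conditional on a history inside the episode. That bound can fail, because the actions already taken can reveal the sample.

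Our proof that $G_{t_k}\to0$ needs only (3), and only for large $k$. So the policy of [LLOH16] does converge at its resampling times. Condition (4) extends convergence to all times.

## 5 Discussion

Theorem 1 keeps the generality of [LTF16]. The discount function is any computable one with computable tails, and environments need not be Markov, ergodic, or fully observable. The formal convergence statements of [LTF16] do not fix a resampling schedule, and we have proved them as stated. We do not decide whether the schedule of [LLOH16] also converges at all times in the particular class $\mathcal M^O$.

Several ingredients have precedents beyond those already cited. Output probabilities are treated as polynomials in [FTC15, Thm. 5.1], which handles finite, closed, bounded sets of queries through an auxiliary game. The map $\Phi_k$ is modeled on Nash's adjustment map [Nas51], and the halving argument is that of Kreisel's basis theorem [Kre53]. Miller [Mil04] uses a related fixed point in the Hilbert cube to defeat diagonalization. Rejection sampling is used for reflective Solomonoff induction in [FST15].

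In Section 4, the idea of learning about the optimal policy through the chance of sampling it comes from [LLOH16]. Exchanging the true and the sampled environment is the standard device of [ORV13]. Resampling on the time scale of the discount appears, with random episode lengths, in [XDV22]. Kim and Lee [KL26] reach ε-Nash equilibria with a different agent, for a tolerance fixed in advance and under stronger assumptions on the discount.

The contributions of this paper are the direct proof of Theorem 3, the use of Lemma 5 for all three closure properties, the proof of Theorem 9, and Example 12.
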